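# Bayesian Model Averaging over Independent Effects in Polynomial Time: Capped Bayes Factors and Nearly Most Powerful SNP Set Tests under Arbitrary Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayes factor that averages over all causal configurations of a SNP set in a Gaussian linear mixed model with known variance components. The genotype and kinship matrices are arbitrary. The effects are independent across SNPs, or groups of SNPs, and follow arbitrary finite mixtures of normal distributions and point masses. For data drawn from either the null model or the prior, we show that this Bayes factor, capped to the range $[1/T,T]$, can be computed to relative error $\varepsilon$ with probability $1-\varepsilon$, in time polynomial in the problem size, $T$ and $1/\varepsilon$. Consequently, the power of the most powerful level $\alpha$ test against such a prior can be attained within $\varepsilon$ in time polynomial in the problem size, $1/\alpha$ and $1/\varepsilon$. The key step is a dimension-free inequality by which the evidence for association limits the posterior dependence between two complementary groups of effects. The degrees of the polynomials are absolute constants, but our bounds on them are very large.

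## 1 Introduction

A SNP set test asks whether any variant in a genomic region affects a trait. Once a prior for the effects has been chosen, the Neyman–Pearson lemma identifies the best test: it rejects for large values of the Bayes factor averaged over all configurations of causal variants. This average has exponentially many terms, and linkage disequilibrium (LD) prevents it from factorizing. Common practice relies on simpler statistics, such as the burden test (Madsen and Browning, 2009), SKAT (Wu et al., 2011), SKAT-O (Lee et al., 2012) and the Bayes factor for one causal variant (Servin and Stephens, 2007).

Wen (2015) placed these approaches in a common Bayesian linear mixed model (BLMM), in which each configuration has an analytic Bayes factor. That paper averages a few simple alternatives for testing, and explores the full model space by Markov chain Monte Carlo for fine-mapping. This leaves a basic question. Must any power be given up for the sake of computation, or can the full average be evaluated for every pattern of LD?

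In this paper, we answer the question for Gaussian traits with known variance components and independent normal-mixture effects. A test does not need the value of an overwhelmingly large or small Bayes factor, so we cap it to $[1/T,T]$. We prove that, for data drawn from either hypothesis, the capped Bayes factor can be approximated in time polynomial in the problem size, $T$ and the inverse accuracy. This gives a test whose power is arbitrarily close to the Neyman–Pearson bound at the same sample size and level, at a cost polynomial in the inverse level and the inverse loss of power. No condition is placed on LD, sparsity, or the sizes and signs of the effects. These are results on computational complexity, and we make no claim about practical running times.

## 2 Model and Notations

We consider the linear mixed model
$$y=X\vartheta+G\beta+u+e,\qquad u\sim{\rm N}(0,\lambda\tau^{-1}K),\qquad e\sim{\rm N}(0,\tau^{-1}I),$$
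where $G$ is the $n\times p$ genotype matrix, $K$ is the kinship matrix, and the coefficients $\vartheta$ of the controlled covariates have a flat prior. As in Lemma 1 of Wen (2015), $\lambda$ and $\tau$ are known. Let $d=n-{\rm rank}(X)\ge1$, and choose an $n\times d$ matrix $U$ with $U'X=0$ and $\tau^{-1}U'(I+\lambda K)U=I$. The data reduce to
$$z=U'y=S+\xi,\qquad S=U'G\beta,\qquad \xi\sim{\rm N}(0,I_d).$$
All tests below are based on $z$. We write $\varphi$ for the density of $\xi$.

The prior has $m$ independent *units*. Unit $j$ draws a label $\gamma_j$ from at most $s$ values, with positive probabilities $\mu_j(\gamma_j)$, and then contributes a normal vector to $\beta$:
$$\beta=\sum_{j=1}^m\beta^{(j)},\qquad \beta^{(j)}\mid\gamma_j\sim{\rm N}(\theta_{j,\gamma_j},W_{j,\gamma_j}).\tag{2.1}$$
The means are arbitrary, and the covariance matrices may be singular or zero. With one unit per SNP, (2.1) includes spike-and-slab priors with a grid of effect sizes, SNP-specific inclusion probabilities and directional effects. It also includes the burden, SKAT and SKAT-O priors, and the selection of whole SNP sets.

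For a *configuration* $\gamma=(\gamma_1,\dots,\gamma_m)$, put $\mu(\gamma)=\prod_j\mu_j(\gamma_j)$, $\theta_\gamma=\sum_j\theta_{j,\gamma_j}$ and $W_\gamma=\sum_jW_{j,\gamma_j}$. Its Bayes factor is
$${\rm BF}(\gamma)={\rm N}\big(z;\ U'G\theta_\gamma,\ I+U'GW_\gamma G'U\big)\big/\varphi(z),$$
which is Wen's analytic Bayes factor when $\theta_\gamma=0$. The quantities of interest are
$${\rm BF}=\sum_\gamma\mu(\gamma){\rm BF}(\gamma),\qquad \pi(\gamma)=\mu(\gamma){\rm BF}(\gamma)/{\rm BF}.$$

We denote the null model $\beta=0$ by $P_0$, and the model with $\beta$ drawn from (2.1) by $P_1$. Both include any independent randomness used by an algorithm. We write $[x]_T=\min\{T,\max\{x,1/T\}\}$. Costs are counted in real arithmetic operations, including elementary functions, comparisons, and draws of uniform or normal variables.

## 3 Model Averaging in the BLMM

Our main result is the following. Its proof is given in Appendix C.

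**THEOREM 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. For every model of Section 2, every $T\ge2$ and every $\varepsilon\in(0,1/2)$, the algorithm uses at most $(npmsT/\varepsilon)^C$ operations. It returns a number $V\in[1/T,T]$ and a distribution $\hat\pi$ on configurations such that:*

*(i) under each of $P_0$ and $P_1$, with probability at least $1-\varepsilon$,*
$$\big|V/[{\rm BF}]_T-1\big|\le\varepsilon;$$

*(ii) for every set $\mathcal A$ of configurations, which may depend on $z$,*
$$P_1\big({\rm BF}\le T,\ |\hat\pi(\mathcal A)-\pi(\mathcal A)|>\varepsilon\big)\le\varepsilon .$$

**Remark 1.** The cost does not depend on the entries of $G$ or $K$, or on the prior means and variances. Perfect LD and $p>n$ are allowed.

**Remark 2.** Unless ${\rm NP}\subseteq{\rm BPP}$, the dependence on $T$ cannot be made polynomial in $\log T$, and (i) cannot be guaranteed at every $z$. See Section 5.

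### 3.1 Evidence and posterior dependence

Split a configuration into a prefix $a=(\gamma_1,\dots,\gamma_t)$ and a suffix $b=(\gamma_{t+1},\dots,\gamma_m)$. We use $\pi$ also for marginal and conditional posterior probabilities, and measure dependence across the split by
$$R(a,b)=\frac{\pi(a,b)}{\pi(a)\pi(b)}.$$
The next result, proved in Appendices A and B, does not require normal priors.

**THEOREM 2.** *There is an absolute constant $C_0$ such that the following holds. Let $(a,A)$, $(b,B)$ and $\xi\sim{\rm N}(0,I_d)$ be independent, where $a,b$ take finitely many values and $A,B$ are random vectors in $\mathbb R^d$. Let $z=A+B+\xi$, let ${\rm BF}$ be the ratio of its density to $\varphi$, and let $\pi$ be the posterior of $(a,b)$. For all $T\ge2$ and $\eta\in(0,1/2]$,*
$$P\big({\rm BF}\le T,\ R(a,b)>(T/\eta)^{C_0}\big)\le\eta.$$

Thus, unless the evidence is overwhelming, a typical prefix is compatible with an inverse-polynomial fraction of posterior suffixes. The main difficulty is that $A$ and $B$ may both be very large and cancel through LD. Each group of effects would then produce overwhelming evidence on its own, while their sum produces little.

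### 3.2 The algorithm

The basic step is a *guided pass*. Its inputs are a positive function $f$ on configurations, $r$ reference configurations and a number $N$. It maintains weights on at most $N$ prefixes, starting with $w_0=1$ on the empty prefix. Write $a^-$ for the prefix $a$ with its last label deleted. For $t=1,\dots,m$:

1. Let $b_1,\dots,b_r$ be the suffixes of the references after position $t$. For prefixes $a$ of length $t$, set
$$v_k=\sum_aw_{t-1}(a^-)f(a,b_k),\qquad h(a)=\frac1r\sum_{k=1}^r\frac{f(a,b_k)}{v_k}.$$
Only the at most $Ns$ prefixes with $w_{t-1}(a^-)>0$ need to be evaluated.
2. Draw $N$ prefixes independently with probabilities $w_{t-1}(a^-)h(a)$. If $a$ is drawn $N_a$ times, set $w_t(a)=N_a/\{Nh(a)\}$.

The pass returns the measure $\hat f(\gamma)=w_m(\gamma)f(\gamma)$.

The full algorithm introduces the coordinates of $z$ one at a time. Let ${\rm BF}_i(\gamma)$ be the Bayes factor based on $z_1,\dots,z_i$, which is again a ratio of normal densities. Put
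$$f_i(\gamma)=\mu(\gamma){\rm BF}_i(\gamma),\qquad L_i=\sum_\gamma f_i(\gamma),\qquad\pi_i=f_i/L_i.$$
Start with $\hat\pi_0=\mu$. For $i=1,\dots,d$, draw $r$ references independently from $\hat\pi_{i-1}$ and run a guided pass on $f_i$. Let $\hat L_i$ be the total mass of its output $\hat f_i$, and set $\hat\pi_i=\hat f_i/\hat L_i$.

An *alarm* occurs if $\hat L_i\ge1/(2\eta)$ or $e^{z_i^2/2}>1/\eta$ for some $i$. The algorithm returns $V=T$ in that case and $V=[\hat L_d]_T$ otherwise, together with $\hat\pi=\hat\pi_d$. The values of $\eta$, $r$ and $N$ are given in (C.1).

### 3.3 Connection with earlier work

Sharp results on testing in high-dimensional regression mostly concern the *detection boundary*, which separates vanishing errors from trivial power. The boundary is known for orthogonal designs (Ingster, 1997; Donoho and Jin, 2004), for decaying correlations (Hall and Jin, 2010) and for designs of low coherence (Arias-Castro et al., 2011). Theorem 1 recovers the likelihood ratio itself, over the range relevant to testing, for every design. Such a conclusion should not be expected in all Gaussian problems. For the spiked Wigner model, Moitra and Wein (2023) give evidence that efficient tests cannot match the likelihood ratio for some priors.

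Polynomial-time posterior computation has been established under restricted eigenvalue or isometry conditions (Yang et al., 2016; Kumar et al., 2025) and for certain random designs (Montanari and Wu, 2024). For the related Ising models, it is known under spectral conditions on the interactions (Eldan et al., 2022; Koehler et al., 2022). These results restrict the matrix, and some of them cover strong signals that ours does not. We know of no earlier guarantee for the Bayes factor or for optimal power that holds for all designs.

Several tools are borrowed. Introducing observations sequentially follows Chopin (2002). Guiding a particle filter by an earlier run appears in Guarniero et al. (2017), and the choice of $h$ is a form of sensitivity sampling (Langberg and Schulman, 2010). Limited dependence across all splits is used algorithmically for quantum spin chains by Landau et al. (2015). The proof of Theorem 2 uses the drift of Föllmer (1985) and conditionally independent copies, as in the entropy version of the Balog–Szemerédi–Gowers lemma (Tao, 2010). A comparison between affinity and second moments, related to our Lemma 1, appears in arXiv:2612.47594.

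## 4 Genetic Association Analysis with the Full Bayes Factor

### 4.1 Averaging over priors

An analyst may be unsure of the proportion of causal variants, or of whether their effects share a direction. This leads to an average $\overline{\rm BF}=\sum_{l=1}^k\omega_l{\rm BF}^{(l)}$ over $k$ priors of the form (2.1), with probabilities $\omega_l$.

**PROPOSITION 1.** *Theorem 1(i) holds for $\overline{\rm BF}$, with $P_1$ replaced by the corresponding mixture and with cost also polynomial in $k$.*

### 4.2 SNP set testing

We calibrate $V$ by simulation under the null, in the manner of the Bayes/non-Bayes compromise (Good, 1992).

**THEOREM 3.** *Consider the model of Section 2, with an alternative that is a mixture of $k\ge1$ priors of the form (2.1). For all $\alpha,\varepsilon\in(0,1/2)$ there is a randomized test of size at most $\alpha$ whose power is at least that of the most powerful level $\alpha$ test minus $\varepsilon$. It uses at most $\{npmsk/(\alpha\varepsilon)\}^{C}$ operations, where $C$ is an absolute constant.*

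Power here is averaged over the prior. The size guarantee does not depend on the prior being correct. Proposition 1 and Theorem 3 are proved in Appendix D.

### 4.3 Fine-mapping

Theorem 1(ii) applies to data drawn from $P_1$ with ${\rm BF}\le T$. Using accuracy $\varepsilon/(ms)$ and a union bound gives all posterior label probabilities simultaneously, and in particular all inclusion probabilities.

It also gives a posterior sampler. Let $\tilde\pi=E(\hat\pi\mid z)$ be the law of one draw from $\hat\pi$. Taking $\mathcal A=\{\gamma:\tilde\pi(\gamma)<\pi(\gamma)\}$ in (ii) yields
$$E_1\big[\mathbf 1\{{\rm BF}\le T\}\,\|\tilde\pi-\pi\|_{\rm TV}\big]\le2\varepsilon .$$

## 5 Illustration of the Computational Limits

We justify Remark 2, in the usual bit model of computation. Given positive integers $k_1,\dots,k_m$, deciding whether some signed sum $\sum_j\pm k_j$ vanishes is NP-complete (Karp, 1972). Take $d=1$ and $S=8m\sum_j\pm k_j$, with independent uniform signs. If a signed sum vanishes, then ${\rm BF}\ge2^{-m}$ for all $z$. Otherwise $|S|\ge8m$, so ${\rm BF}\le e^{-16m^2}$ whenever $|z|\le2m$. This range of $z$ has null probability above $0.95$.

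With $T=2^{m+2}$, the capped Bayes factor is therefore at least $4/T$ in the first case and equal to $1/T$ in the second. An algorithm satisfying (i) with $\varepsilon=0.1$, in time polynomial in the input length and $\log T$, would decide the problem.

Next add a second coordinate with a deterministic signal equal to 1, and evaluate at $z=(0,m+2)$. This multiplies the Bayes factor by $e^{m+3/2}$, making it greater than 2 in the first case and less than $1/2$ in the second. A guarantee at every $z$ is thus NP-hard already for $T=2$.

## 6 Discussion

For Gaussian traits with known variance components and priors of the form (2.1), no pattern of LD forces a polynomial-time SNP set test to lose appreciable power at inverse-polynomial significance levels. The reason is Theorem 2: on data from the model, very strong posterior dependence between groups of effects is accompanied by very strong evidence of association.

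Three questions remain open. Our proof gives a value of $C_0$ in the thousands, and the true exponent is unknown. The results do not cover unknown variance components or binary traits. Finally, the fine-mapping guarantee becomes more expensive as the Bayes factor grows, so it says little about regions with overwhelming signals.

## Appendix A. Inner Products of Signals That Resemble the Null

Let $S$ have a finitely supported law $\nu$ on $\mathbb R^d$. Define
$$L_x(z)=e^{\langle x,z\rangle-|x|^2/2},\qquad L(z)=\sum_x\nu(x)L_x(z),\qquad\chi(x)=E\frac1{1+L(x+\xi)}.$$
Thus $\chi(x)$ is the expected posterior probability of the null, at even prior odds, when the signal is $x$. We write ${\rm KL}$ for relative entropy.

**LEMMA 1.** *Let $\ell>0$ and $\mathcal C=\{x\in{\rm supp}\,\nu:\chi(x)\ge e^{-\ell}\}$. If $S,S'$ are independent with law $\nu$, then*
$$E\big[e^{|\langle S,S'\rangle|/5}\,\mathbf 1\{S,S'\in\mathcal C\}\big]\le2e^{2\ell}.$$

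We use the following standard fact (Föllmer, 1985; Lehec, 2013).

**(F)** Suppose $g>0$, $Eg(\xi)=1$, and $\log g$ is smooth with bounded first and second derivatives. Put $v(t,x)=\nabla\log Eg(x+\sqrt{1-t}\,\xi)$. For any Brownian motion $\bar Y$, the equation $dY_t=v(t,Y_t)\,dt+d\bar Y_t$, $Y_0=0$, has a unique strong solution on $[0,1]$. Its law has density $g(Y_1)$ with respect to Wiener measure, and $E\log g(Y_1)=\frac12\|v\|^2$. Here $\|v\|^2=E\int_0^1|v(t,Y_t)|^2dt$.

Every density used below satisfies these conditions, because $\nu$ has finite support.

*Proof.* Assume $\mathcal C$ is nonempty. Fix $x_0\in\mathcal C$ and a law $\sigma$ on $\mathcal C$, and put $\kappa={\rm KL}(\sigma\|\nu)$. We first show that
$$E_\sigma\langle S,x_0\rangle\le5\kappa+9\ell.\tag{A.1}$$

Draw $S\sim\sigma$. Given $S=x$, draw a path $Y$ with density
$$g_x(Y_1)=\frac{L_x(Y_1)}{\chi(x)\{1+L(Y_1)\}}$$
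with respect to Wiener measure. By the Cameron–Martin formula, the path $Y_t-tx$ has density
$$\frac1{\chi(x)\{1+L(x+\cdot)\}}\le e^\ell,\tag{A.2}$$
evaluated at its endpoint. By (F), in the filtration generated by $S$ and $Y$, the process $Y$ has drift $S+v^0_t$ with $\|v^0\|^2\le2\ell$.

Marginally, $Y$ has density $g(Y_1)$, where $g=\sum_x\sigma(x)g_x$. In its own filtration $(\mathcal F_t)$ it therefore satisfies $dY=v^1dt+d\bar Y$, where $\bar Y$ is a Brownian motion and
$$\|v^1\|^2=2D,\qquad D=E\log g(Y_1).$$
Projecting the first drift onto $\mathcal F_t$ gives $v^1_t=E(S+v_t^0\mid\mathcal F_t)$. Hence $\bar S_t=E(S\mid\mathcal F_t)$ satisfies
$$\|\bar S\|\le\sqrt{2D}+\sqrt{2\ell}.\tag{A.3}$$

The conditional law of $S$ given $Y$ is $\sigma_Y(x)=\sigma(x)g_x(Y_1)/g(Y_1)$. For any integrable vector $\zeta$ determined by $Y$, Jensen's inequality gives
$$\log L(\zeta)\ge E\Big[\log L_S(\zeta)-\log\frac{\sigma_Y(S)}{\nu(S)}\,\Big|\,Y\Big].$$
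Substituting for $\sigma_Y$ and using $\chi(S)\ge e^{-\ell}$, we obtain
$$E\log L(\zeta)\ge E\langle S,\zeta-Y_1\rangle-\kappa-\ell+D+E\log\{1+L(Y_1)\}.\tag{A.4}$$
The choice $\zeta=Y_1$ shows that $D\le\kappa+\ell$.

Now apply (F), with driving motion $\bar Y$, to the density (A.2) at $x=x_0$. The resulting drift $v^2$ is adapted to $(\mathcal F_t)$. Put
$$\zeta=x_0+\bar Y_1+\int_0^1v^2_t\,dt.$$
The entropy identity in (F) reads $\frac12\|v^2\|^2=-\log\chi(x_0)-E\log\{1+L(\zeta)\}$, so $E\log L(\zeta)\le\ell-\frac12\|v^2\|^2$. Moreover,
$$E\langle S,\zeta-Y_1\rangle=E_\sigma\langle S,x_0\rangle+E\int_0^1\langle\bar S_t,v_t^2-v_t^1\rangle\,dt.$$
Insert these in (A.4) and drop its last term, which is nonnegative. By Cauchy–Schwarz and (A.3),
$$\begin{aligned}
E_\sigma\langle S,x_0\rangle&\le\kappa+2\ell-D+\tfrac12\|\bar S\|^2+\|\bar S\|\,\|v^1\|\\
&\le\kappa+2\ell-D+(2D+2\ell)+(3D+\ell)\\
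&\le5\kappa+9\ell .
\end{aligned}$$
This proves (A.1).

Take $\sigma(x)\propto\nu(x)e^{\langle x,x_0\rangle/5}$ on $\mathcal C$. Then
$$\log\sum_{x\in\mathcal C}\nu(x)e^{\langle x,x_0\rangle/5}=\tfrac15E_\sigma\langle S,x_0\rangle-\kappa\le2\ell.$$
Averaging over $x_0$ bounds $E[e^{\langle S,S'\rangle/5}\mathbf 1\{S,S'\in\mathcal C\}]$ by $e^{2\ell}$, where $S,S'$ again have law $\nu$. Every moment
$$E\big[\langle S,S'\rangle^k\mathbf 1\{S,S'\in\mathcal C\}\big]=\big|E[S^{\otimes k}\mathbf 1\{S\in\mathcal C\}]\big|^2$$
is nonnegative, so the same bound holds with the sign of the exponent reversed. Adding the two bounds proves the lemma. ∎

## Appendix B. Proof of Theorem 2

### B.1 Finitely supported signals

Suppose first that $A=A(a)$ and $B=B(b)$ are functions of the labels. Let $\mu_A,\mu_B$ be the laws of the labels, and let $p_A,p_B$ be the densities of $A+\xi$ and $B+\xi$. With $S=A+B$, Bayes' formula gives
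$$R(a,b)={\rm BF}\cdot\frac{\varphi(\xi)\varphi(\xi+S)}{p_A(\xi+A)\,p_B(\xi+B)}.\tag{B.1}$$

Put $\ell=\log(2T/\eta)\ge1$ and $\mathcal E=\{{\rm BF}\le T,\ \log R>2247\ell\}$. We claim that $P(\mathcal E)\le2\eta$. Suppose not. Then
$$\mathcal G=\{(a,b):P(\mathcal E\mid a,b)\ge\eta\}$$
has probability at least $\eta$. We regard its elements as the edges of a bipartite graph, and write $S_e=A(a)+B(b)$ for $e=(a,b)$. Every edge has $\chi(S_e)\ge\eta/(1+T)\ge e^{-\ell}$, so $S_e$ belongs to the set $\mathcal C$ of Lemma 1.

Let $Q$ be $\mu_A\otimes\mu_B$ conditioned on $\mathcal G$. Its relative entropy with respect to $\mu_A\otimes\mu_B$ is at most $\ell$. Define
$$\tilde A=A-E_Q(A\mid b),\qquad\tilde B=B-E_Q(B\mid a),\qquad c=E_Q(A\mid b)+E_Q(B\mid a),$$
taking an undefined conditional mean to be zero. Then $S=\tilde A+\tilde B+c$. Put
$$\Delta=|\langle\tilde A,\tilde B\rangle|+|\langle c,S\rangle|+|c|^2.$$

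*Step 1: $E_Q\Delta\le1120\ell$.* Draw $(a,b)\sim Q$. Given these, independently draw $a',a''$ from $Q(\cdot\mid b)$ and $b',b''$ from $Q(\cdot\mid a)$. The six variables form a tree with five edges, each with law $Q$. Writing $A'=A(a')$ and so on, we have
$$\begin{aligned}
\langle\tilde A,\tilde B\rangle&=E\big[\langle A-A',\,B-B'\rangle\mid a,b\big],\\
\langle c,S\rangle&=E\big[\langle A'+B',\,A+B\rangle\mid a,b\big],\\
|c|^2&=E\big[\langle A'+B',\,A''+B''\rangle\mid a,b\big].
\end{aligned}\tag{B.2}$$

In each line, the two factors depend on disjoint pairs of vertices. Each factor is the alternating sum of the edge vectors along the tree path joining its pair. For example,
$$A-A'=S_{(a,b)}-S_{(a',b)},\qquad A'+B'=S_{(a',b)}-S_{(a,b)}+S_{(a,b')}.$$

Fix one line of (B.2). For each of its two paths, draw new interior vertices from their conditional law given the endpoints of that path, using fresh independent randomness. The new edges still lie in $\mathcal G$, and the alternating sums are unchanged. The two new paths have no variable in common.

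We measure relative entropy with respect to the law under which all variables are independent, with marginals $\mu_A$ or $\mu_B$. By the chain rule, each edge of a tree contributes at most $\ell$. The original tree thus has relative entropy at most $5\ell$. The new interior of a path contributes at most the relative entropy of that path, which is at most $3\ell$. The enlarged system therefore has relative entropy at most $11\ell$.

Let $e$ be an edge of the first new path and $e'$ an edge of the second. They involve four distinct variables, so their joint law has relative entropy at most $11\ell$ with respect to $(\mu_A\otimes\mu_B)^{\otimes2}$. This law is supported on $\mathcal G\times\mathcal G$. The Gibbs variational inequality and Lemma 1 give
$$E|\langle S_e,S_{e'}\rangle|\le5(11\ell+\log2+2\ell)\le70\ell.$$
The three lines of (B.2) expand into $4$, $3$ and $9$ such terms. Hence $E_Q\Delta\le16\cdot70\ell$.

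*Step 2: the contradiction.* By Markov's inequality, $\mathcal G'=\mathcal G\cap\{\Delta\le2240\ell\}$ has prior probability at least $\eta/2$. Therefore $P(\mathcal E,\ (a,b)\in\mathcal G')\ge\eta^2/2$.

Put $x=\log(8/\eta^2)\le2\ell$. Under the original law $P$, each of the following events has probability at most $e^{-x}=\eta^2/8$:
$$p_A(\xi+A)<e^{-x}\varphi(\xi+\tilde A),\qquad p_B(\xi+B)<e^{-x}\varphi(\xi+\tilde B),\qquad-\langle\xi,c\rangle>|c|\sqrt{2x}.$$
For the first, condition on $b$. Then $\xi+A$ still has density $p_A$, and $\varphi(\cdot-E_Q(A\mid b))$ is a fixed probability density. The second is symmetric, and the third is a normal tail bound.

Some outcome in $\mathcal E$ with $(a,b)\in\mathcal G'$ therefore avoids all three events. Since
$$\log\frac{\varphi(\xi)\varphi(\xi+S)}{\varphi(\xi+\tilde A)\varphi(\xi+\tilde B)}=-\langle\xi,c\rangle-\langle\tilde A,\tilde B\rangle-\langle c,S\rangle+\tfrac12|c|^2,$$
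and $|c|\sqrt{2x}\le\frac12|c|^2+x$, equation (B.1) gives
$$\log R\le\log T+3x+\Delta\le2247\ell$$
at that outcome. This contradicts the definition of $\mathcal E$ and proves the claim.

### B.2 General signals

Suppose next that $A$ and $B$ take finitely many values but are not determined by the labels. Apply Section B.1 to the finer labels $(a,A)$ and $(b,B)$, with dependence ratio $R^\circ$. Summing over the finer labels shows that $E(R/R^\circ\mid z)=1$. Thus $P(R>R^\circ/\eta)\le\eta$, and
$$P\big({\rm BF}\le T,\ R>(2T/\eta)^{2248}\big)\le3\eta.\tag{B.3}$$

In general, approximate $A$ and $B$ almost surely by finitely valued functions of themselves. By bounded convergence, the densities of $z$ given $(a,b)$ converge pointwise to positive limits. So do ${\rm BF}$ and $R$. Fatou's lemma then gives (B.3) with ${\rm BF}<T$ in place of ${\rm BF}\le T$. Finally, replace $(T,\eta)$ by $(2T,\eta/3)$ and use $12T/\eta\le(T/\eta)^3$. This proves Theorem 2 with $C_0=6744$. ∎

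## Appendix C. Proof of Theorem 1

We set
$$\eta=\Big(\frac{\varepsilon}{100d^2m^2T}\Big)^4,\quad\Gamma=\eta^{-3C_0},\quad q=\frac{\eta^4}{\Gamma},\quad r=\Big\lceil\frac2{q\eta^2}\Big\rceil,\quad N=\Big\lceil\frac{4r^2}{\eta^3q^2}\Big\rceil.\tag{C.1}$$
The algorithm evaluates $O(dmNsr)$ normal densities, so its cost is as stated.

### C.1 A single guided pass

Fix $f$ and the references, and write $F=\sum_\gamma f(\gamma)$ and $\pi=f/F$. Call a configuration *covered* if, at every position $t$, its prefix $a$ satisfies $R(a,b_k)\ge\eta$ for at least one reference suffix $b_k$. At $t=m$ the suffixes are empty and $R=1$, so the condition is automatic.

**LEMMA 2.** *For every set $\mathcal A$ of configurations, $E\hat f(\mathcal A)=f(\mathcal A)$. If all members of $\mathcal A$ are covered, then*
$$P\big(|\hat f(\mathcal A)/F-\pi(\mathcal A)|>q/2\big)\le2m\eta.$$

*Proof.* Given the past, $w_t(a)$ has mean $w_{t-1}(a^-)$. Hence $Ew_t(a)=1$, which proves the first statement and shows that $Ev_k=F\pi(b_k)$.

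Let $\mathcal E_t$ be the event that $v_k\le(r/\eta)F\pi(b_k)$ for all $k$ at position $t$. It is determined before the draws at that position, and it fails with probability at most $\eta$. On $\mathcal E_t$, every prefix $a$ of a covered configuration satisfies
$$h(a)\ge\frac{\eta}{r^2}\,\pi(a)\max_kR(a,b_k)\ge\frac{\eta^2}{r^2}\,\pi(a).$$

Let $\pi(\mathcal A,a)$ be the mass of the members of $\mathcal A$ with prefix $a$. Then $M_t=\sum_aw_t(a)\pi(\mathcal A,a)$ is a martingale, with $M_0=\pi(\mathcal A)$ and $M_m=\hat f(\mathcal A)/F$. Given the past, $M_t$ is an average of $N$ independent terms. On $\mathcal E_t$, its conditional variance is at most
$$\frac1N\sum_aw_{t-1}(a^-)\frac{\pi(\mathcal A,a)^2}{h(a)}\le\frac{r^2}{\eta^2N}M_{t-1}.$$
Thus $\sum_t\mathbf 1_{\mathcal E_t}(M_t-M_{t-1})$ has mean zero and variance at most $mr^2/(\eta^2N)\le m\eta q^2/4$. Chebyshev's inequality and a union bound over the failures of $\mathcal E_t$ complete the proof. ∎

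### C.2 The true configuration remains covered

We now work under $P_1$, with $\gamma$ denoting the true configuration. Let $\mathcal S_i$ be the covered set for pass $i$. At stage 0 we set $\hat f_0=\mu$ and regard all configurations as covered. Define the decreasing events
$$\mathcal D_i=\{L_k\le1/\eta\text{ for all }k<i,\quad e^{z_k^2/2}\le1/\eta\text{ for all }k\le i\}.$$
Given $\gamma$ and $z_1,\dots,z_{i-1}$, the coordinate $z_i$ is normal with variance at least 1. Therefore
$$f_i\le e^{z_i^2/2}f_{i-1}.\tag{C.2}$$
In particular, $L_i\le\eta^{-2}$ on $\mathcal D_i$.

**LEMMA 3.** *For every $1\le i\le d$, $\ P_1(\mathcal D_i,\ \gamma\notin\mathcal S_i)\le9dm^2\eta$.*

*Proof.* It suffices to bound $P_1(\mathcal D_i,\ \gamma\in\mathcal S_{i-1}\setminus\mathcal S_i)$ by $9m^2\eta$ and sum over the stages.

Fix $i$ and a position $t<m$. Write $\gamma=(a,b)$, and let $R$ be the dependence ratio of $\pi_i$. Let $\mathcal H$ be generated by $z_1,\dots,z_i$ and the random choices of the algorithm up to and including the selection of the references for pass $i-1$. Then $\mathcal H$ determines $\mathcal S_{i-1}$. Given $\mathcal H$, the configuration $\gamma$ has law $\pi_i$, and it is independent of the draws within pass $i-1$ and of the references for pass $i$.

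For each prefix $a$, define a set of suffixes
$$\mathcal T(a)=\{b':\ \eta\le R(a,b')\le\Gamma,\ \ \pi_i(\mathcal S_{i-1}\mid b')\ge\eta\}.$$
Each of the following events has probability at most $\eta$:

1. $\mathcal D_i$ holds and $R(a,b)>\Gamma$;
2. $R(a,b)<\eta$;
3. $\gamma\in\mathcal S_{i-1}$ and $\pi_i(\mathcal S_{i-1}\mid b)<\eta$;
4. $b\in\mathcal T(a)$ and $\pi_i(\mathcal T(a)\mid a)<\eta$;
5. $L_i<\eta L_{i-1}$.

The first bound is Theorem 2 for the first $i$ coordinates, with threshold $\eta^{-2}$. The second and fifth follow from $E_1(1/R)=E_1(L_{i-1}/L_i)=1$. The third and fourth follow by conditioning on $(\mathcal H,b)$ and $(\mathcal H,a)$, respectively.

Suppose that $\mathcal D_i$ holds, $\gamma\in\mathcal S_{i-1}$, and none of these events occurs. Then $b\in\mathcal T(a)$, and hence $\pi_i(\mathcal T(a)\mid a)\ge\eta$. Since $R(a,\cdot)\le\Gamma$ on $\mathcal T(a)$, we get $\pi_i(\mathcal T(a))\ge\eta/\Gamma$.

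Let $\mathcal B$ be the set of members of $\mathcal S_{i-1}$ whose suffix lies in $\mathcal T(a)$. The definition of $\mathcal T(a)$ gives $\pi_i(\mathcal B)\ge\eta^2/\Gamma$. By (C.2) and the exclusion of event 5, $\pi_i\le\eta^{-2}\pi_{i-1}$. Therefore
$$\pi_{i-1}(\mathcal B)\ge q.$$

Condition on $\mathcal H$ and $\gamma$, which fixes $\mathcal B$. By Lemma 2, $\hat f_{i-1}(\mathcal B)\ge qL_{i-1}/2$ except with probability $2m\eta$. By Markov's inequality, $\hat L_{i-1}\le L_{i-1}/\eta$ except with probability $\eta$. When both hold, $\hat\pi_{i-1}(\mathcal B)\ge q\eta/2$. All $r$ new references then miss $\mathcal B$ with probability at most $e^{-1/\eta}\le\eta$.

A reference in $\mathcal B$ has $R(a,b_k)\ge\eta$, as required at position $t$. The total failure probability at this position is at most $(2m+7)\eta\le9m\eta$. Summing over $t$ completes the proof. ∎

### C.3 Accuracy of the output

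Lemma 3 states that $E_1[\mathbf 1_{\mathcal D_i}\pi_i(\mathcal S_i^c)]\le9dm^2\eta$. By unbiasedness, the same bound holds with $\hat f_i(\mathcal S_i^c)/L_i$ in place of $\pi_i(\mathcal S_i^c)$.

Let $\mathcal A$ be determined by $z_1,\dots,z_i$. Apply Lemma 2 to $\mathcal A\cap\mathcal S_i$, and Markov's inequality at level $\sqrt\eta$ to the two remainders. This gives
$$P_1\big(\mathcal D_i,\ |\hat f_i(\mathcal A)/L_i-\pi_i(\mathcal A)|>3\sqrt\eta\big)\le20dm^2\sqrt\eta.\tag{C.3}$$
In particular, outside an event of probability $20d^2m^2\sqrt\eta$, we have $|\hat L_i/L_i-1|\le3\sqrt\eta$ for every $i$ at which $\mathcal D_i$ holds. Assume this from now on.

If there is no alarm, then $\mathcal D_1$ holds. On $\mathcal D_i$ we have $L_i\le2\hat L_i<1/\eta$, so induction gives $\mathcal D_d$. Thus $V$ has relative error at most $3\sqrt\eta$.

If there is an alarm and ${\rm BF}>T$, then $V$ is exact. For the remaining case, $E_0\hat L_i=1$ and $P_0(e^{z_i^2/2}>1/\eta)\le\eta$ give
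$$P_0({\rm alarm})\le3d\eta,\qquad P_1({\rm alarm},\ {\rm BF}\le T)\le3dT\eta.$$
Hence the estimate in (i) fails with $P_1$-probability at most
$$\delta_1=20d^2m^2\sqrt\eta+3dT\eta.$$

Under $P_0$, failure together with ${\rm BF}\ge\eta^{1/4}$ has probability at most $\eta^{-1/4}\delta_1$. If ${\rm BF}<\eta^{1/4}\le1/T$, failure requires an alarm or $\hat L_d>1/T$. Since $E(\hat L_d\mid z)={\rm BF}$, this case contributes at most $3d\eta+T\eta^{1/4}$. By (C.1), the total under each hypothesis is below $\varepsilon$, which proves (i).

For (ii), also apply (C.3) to the given $\mathcal A$ at $i=d$. Outside an event of $P_1$-probability $2\delta_1\le\varepsilon$, the condition ${\rm BF}\le T$ implies
$$|\hat\pi(\mathcal A)-\pi(\mathcal A)|\le\frac{6\sqrt\eta}{1-3\sqrt\eta}\le\varepsilon.\qquad∎$$

## Appendix D. Model Averaging and Power

### D.1 Proof of Proposition 1

Put $\delta=\varepsilon/8$, $T_1=2kT/\delta$, $T_2=kT_1/\delta$ and $\varepsilon'=1/T_2$. Let $V_l$ be the output of Theorem 1 for prior $l$, with parameters $(T_2,\varepsilon')$. Return $V=[\sum_l\omega_lV_l]_T$.

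Under $P_0$, except with probability $2k/T_2=2\delta/T_1$, all $V_l$ are accurate and all ${\rm BF}^{(l)}\le T_2$. In that case
$$(1-\varepsilon')\overline{\rm BF}\le\sum_l\omega_lV_l\le(1+\varepsilon')(\overline{\rm BF}+1/T_2),$$
so $V$ has relative error at most $\varepsilon$. This proves the null statement. By a change of measure, failure together with $\overline{\rm BF}\le T_1$ has probability at most $2\delta$ under the mixture.

Now let $l$ be the component that generated the data. Except with probability $3\delta$, its prior and posterior probabilities are both at least $\delta/k$, and $V_l$ is accurate. If also $\overline{\rm BF}>T_1$, then
$$\omega_lV_l\ge\tfrac12\min\{\omega_l{\rm BF}^{(l)},\ \omega_lT_2\}\ge T,$$
so $V=T$ is exact. The total failure probability is at most $5\delta\le\varepsilon$. ∎

### D.2 Proof of Theorem 3

Write ${\rm BF}$ and $P_1$ for the mixture. Take $V$ from Proposition 1, with cap $T=32/(\alpha\varepsilon)$ and accuracy $\delta=T^{-2}$. Put $\alpha'=(1-\varepsilon/4)\alpha$. Let $\psi$ be the test of exact size $\alpha'$ that rejects for large $V$, breaking ties by an independent uniform variable. Let $\psi^*$ be the most powerful test of size $\alpha'$.

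By construction, $E_0[(\psi-\psi^*)V]\ge0$. Also,
$$E_0|V-\min({\rm BF},T)|\le2\delta T+1/T\le\varepsilon/8.$$
Since $P_0(V\ge T/2)\le\delta+4/T<\alpha'$, the test $\psi$ rejects whenever $V\ge T/2$. Hence $P_1({\rm BF}>T,\ \psi=0)\le\delta$. It follows that
$$E_1(\psi-\psi^*)=E_0\big[(\psi-\psi^*)\min({\rm BF},T)\big]+E_0\big[(\psi-\psi^*)({\rm BF}-T)_+\big]\ge-\varepsilon/8-\delta\ge-\varepsilon/4.$$
The power of $\psi^*$ is within $\varepsilon/4$ of the optimal power at level $\alpha$, because the level $\alpha$ test can be thinned by the factor $1-\varepsilon/4$.

It remains to replace the unknown null quantile of $V$. Let $M=\lceil256/(\alpha\varepsilon^3)\rceil$, and compute $V$ on $M-1$ independent null data sets. Reject if the observed value ranks among the largest $\lfloor\alpha M\rfloor$ of the $M$ values, with the same rule for ties. Exchangeability gives size at most $\alpha$.

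When $\psi$ rejects, the number of simulated values ranked above the observed one is conditionally binomial, with success probability at most $\alpha'$. By Chebyshev's inequality, it exceeds $\alpha M-1$ with probability at most $64/(\varepsilon^2\alpha M)\le\varepsilon/4$. The total loss of power is at most $3\varepsilon/4$, and the cost is as stated. ∎
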